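# $k$-clustering Queries on Minor-Free Directed Networks in Almost-Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study $k$-clustering queries on networks with one-way streets. A directed graph on $n$ vertices and a set of facilities are preprocessed, and a query asks for the $k$ facilities that best serve a set $Q$ of clients. Suppose that the graph is planar, or excludes a fixed minor, and has polynomially bounded positive integer lengths. For fixed $k$ and $\epsilon$, we build in polynomial time a deterministic structure of size $n^{1+o(1)}$ that answers $k$-means, $k$-medians and $k$-centers queries within a factor $1+\epsilon$ in time $|Q|^{O(1)}n^{o(1)}$. With polynomial space, $k$-centers queries can be answered exactly in time $|Q|^{O(k)}\log^2 n$. Under the Orthogonal Vectors Hypothesis, polynomial preprocessing allows no such exact result for 1-mean or 1-median queries, even on planar networks.

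**Keywords**—$k$-clustering, directed graphs, excluded minors, VC dimension, range counting.

## I. Introduction

Let $P$ be a set of facilities on a network, and let $d(p,q)$ be the length of a shortest directed path from $p$ to $q$. For $C\subseteq P$, write $d(C,q)=\min_{p\in C}d(p,q)$. A $k$-clustering query gives a set $Q$ of clients and asks for a set $C$ of at most $k$ facilities minimizing an objective $g_Q(C)$.

A dispatcher who must reach every incident quickly wants the $k$-centers objective, $\max_q d(C,q)$. A distributor choosing depots for the day's orders wants the $k$-medians objective, $\sum_q d(C,q)$. The $k$-means objective, $\sum_q d(C,q)^2$, penalizes long trips more heavily. In each case the map is large and fixed, and the answer should be found without reading it.

McClain and Kumar [1] answer these queries by embedding the network in Euclidean space, clustering there, and moving each center to its nearest facility. With exact subroutines they prove a ratio of 5 for $k$-means, measured in the embedded distances. We ask for a nearly optimal answer in the true distances. These are asymmetric on real roads, so no Euclidean embedding represents them.

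Asymmetry also defeats the usual alternative, which replaces $Q$ by a small coreset. The following planar example is a form of Kelly's construction [2]. Take directed paths $a_1\to\dots\to a_t$ and $b_t\to\dots\to b_1$. Give client $q_i$ arcs from $a_i$ and $b_i$. Give facility $p_i$ arcs to $a_{i+1}$ and $b_{i-1}$, where these exist. Then $p_i$ reaches every client except $q_i$. If $Q$ consists of all clients but $q_j$, only $p_j$ has finite cost. Ignoring any member of $Q$ makes another facility look feasible.

We prove three results.

1. On directed networks with a fixed excluded minor, a structure of almost-linear size lists *all* vectors of distances from facilities to $Q$, up to a factor $1+\epsilon$, with a facility realizing each. For fixed $\epsilon$ and polynomially bounded positive integer lengths, this takes time $|Q|^{O(1)}n^{o(1)}$ (Theorem 2). For fixed $k$ it gives $(1+\epsilon)$-approximations for all three objectives, with or without outliers. Facilities may be inserted and deleted.
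2. On the same networks, polynomial space suffices to answer $k$-centers queries exactly in time $|Q|^{O(k)}\log^2 n$ (Theorem 1).
3. Under the Orthogonal Vectors Hypothesis and with polynomial preprocessing, approximation is necessary for means and medians. On unrestricted digraphs, no finite ratio is attainable at such query times (Theorem 3).

Section II develops the method in its exact form, and Section III brings the space down to almost linear. Section IV treats the objective functions and Section V the lower bounds. The remainder of this section gives the algorithm and notation (§I-A) and discusses earlier work (§I-B).

### §I-A. ALGORITHM AND NOTATION

---
**Algorithm 1** Clustering by counting

**Require:** $k$ and $Q$

1. For each $q\in Q$ and each radius $r$ in a roughly geometric sequence, fetch a rounded ball $A(q,r)$.
2. Recover the Venn diagram of these sets on $P$ from the sizes of intersections of a few sets at a time.
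3. Extract one facility from each nonempty cell.
4. **return** the best choice of at most $k$ extracted facilities.
---

The network $G=(V,E)$ has $n\ge2$ vertices. Its underlying undirected graph has no $K_h$ minor, where $h\ge3$ is fixed; for planar graphs, $h=5$. Hidden constants, including those in exponents, may depend on $h$. Lengths are integers in $[1,W]$ unless stated otherwise, and arithmetic on lengths takes unit time. Distances may be infinite. If clients travel to the facilities, reverse all arcs. In time bounds we assume $|Q|\ge2$.

The *ball* $B(x,\rho)$ is $\{p\in V: d(p,x)\le\rho\}$. For $0<\epsilon\le 1/2$, put
$$\Lambda=\epsilon^{-1}\log(nW).$$
The symbol $\lambda$ stands for a bound of the form $\Lambda^{O(\log\Lambda)}$. For fixed $\epsilon$ and polynomial $W$, it is $(\log n)^{O(\log\log n)}=n^{o(1)}$.

Given sets $A_1,\dots,A_m$ and a ground set $X$, the *pattern* of $x\in X$ is its membership vector in $\{0,1\}^m$. A *cell* is a nonempty set consisting of all elements with a given pattern. We write $A_I=X\cap\bigcap_{i\in I}A_i$. A set of patterns *shatters* $I\subseteq[m]$ if all $2^{|I|}$ restrictions to $I$ occur.

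### §I-B. PREVIOUS AND RELATED WORK

Queries with $k=1$ are known as aggregate nearest neighbor queries [3]. The embedding approach was applied to 1-centers on road networks in [4] and extended in [1]. Kopelowitz and Krauthgamer [5] give $(1+\epsilon)$-approximate clustering queries in metrics of bounded doubling dimension. Their query time is nearly linear in $|Q|$, which is better than ours, but even undirected planar metrics can have unbounded doubling dimension. Small sets of candidate centers are known for undirected planar graphs [6; 7], and coresets for undirected minor-free graphs [7; 8]. These constructions use symmetry and process the graph after the clients are known.

For planar digraphs, Thorup [9] gave approximate distance oracles of nearly linear size. Mozes and Skop [10] answer nearest-facility queries, which is the case $|Q|=1$. An, Kadria, Mulzer and Roditty [11] recently approximated the diameter and radius of a planar digraph in nearly linear time. For minor-free digraphs, the oracles of [12; 13] use space $n^{2-\Theta(1/h)}$ to report single distances. We know of no earlier $(1+\epsilon)$-approximate clustering oracle for planar digraphs with query time $|Q|^{O(1)}n^{o(1)}$, even for $k=1$. Nor do we know of such an exact 1-center oracle for undirected planar graphs.

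Several ingredients are borrowed. Lemma 1 is an algorithmic reading of the algebraic proofs of the Sauer–Shelah lemma [14; 15]. Recovering a union from low-order intersections is studied in [16]. Lemma 3 is known [17; 12; 13], and we include its short proof. The decomposition in §III-A combines Thorup's alternating paths with the path separators of Abraham and Gavoille [18] and Awerbuch's region growing [19]. Range counting over separator distances goes back to [20].

The main new step is the rounding in §III-B. A rounded ball is a union of few true balls, which keeps the Venn diagram small across all scales. It is also described by short vertex labels, which lets us count its intersections in little space.

## II. Exact $k$-centers

We first show that a small Venn diagram can be recovered from low-order counts. We then show that balls have small Venn diagrams.

### §II-A. RECOVERING A VENN DIAGRAM

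For $\Pi\subseteq\{0,1\}^m$ and $y:\Pi\to\mathbb Z$, the *moment* $M_y(I)$ is the sum of $y(\sigma)$ over the patterns $\sigma$ that equal 1 throughout $I$.

**Lemma 1.** *Let $|\Pi|=N$. There is a family $\mathcal D(\Pi)$ of $N$ sets shattered by $\Pi$ such that every $y$ can be recovered from its moments on $\mathcal D(\Pi)$. The recovery is a sequence of at most $N^2$ subtractions that depends only on $\Pi$. The family and the sequence can be found in time $\tilde O(N^2+m^2N)$.*

*Proof:* Put $\mathcal D(\emptyset)=\emptyset$. If $m=0$ and $N=1$, put $\mathcal D(\Pi)=\{\emptyset\}$. Otherwise let $\Pi'$ be the projection of $\Pi$ to the first $m-1$ coordinates, and let $\Pi''\subseteq\Pi'$ consist of the patterns with both extensions in $\Pi$. Define
$$\mathcal D(\Pi)=\mathcal D(\Pi')\cup\{I\cup\{m\}:I\in\mathcal D(\Pi'')\}.$$
By induction these sets are shattered, and there are $|\Pi'|+|\Pi''|=N$ of them.

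Let $y'(\sigma)$ be the sum of $y$ over the extensions of $\sigma\in\Pi'$. Its moments are moments of $y$, so we recover $y'$ recursively. This gives $y$ wherever the extension is unique.

On $\Pi''$, put $y''(\sigma)=y(\sigma,1)$. The moment $M_{y''}(I)$ is $M_y(I\cup\{m\})$ minus values already known. We recover $y''$ recursively and set $y(\sigma,0)=y'(\sigma)-y''(\sigma)$.

This step uses at most $|\Pi'||\Pi''|$ subtractions, so the total is at most $N^2$. Deciding whether a term occurs takes $O(1+|I|)$ time, and $|I|\le\log_2N$. Each of the $m$ levels of the recursion sorts at most $N$ patterns in all. ∎

**Lemma 2.** *Suppose that $A_1,\dots,A_m$ have $N$ patterns on $X\subseteq[n]$, and that these shatter no set of size greater than $s$.*

*(a) The patterns and the cell sizes can be found from $O(mN)$ counts $|A_I|$ with $|I|\le s+1$, using $m$ runs of Lemma 1.*

*(b) The indicator function of any union of cells is an integer combination of $N$ indicators of sets $A_I$ with $|I|\le s$. Given the patterns, the coefficients modulo $n+1$ can be found in time $(mN)^{O(1)}$.*

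*(c) If the counts $|A_I\cap J|$ are available for $|I|\le s$ and dyadic intervals $J\subseteq[n]$, then a member of every cell can be found with $O(N\log n)$ further runs, each using $N$ counts.*

*Proof:* Suppose that the patterns $\Pi_i$ of the first $i$ sets are known. For $Y\subseteq X$, let $y(\sigma)$ count the elements of $Y$ with pattern $\sigma$. Then $M_y(I)=|A_I\cap Y|$. One run of Lemma 1 therefore tells us how many elements of $Y$ lie in each cell.

For (a), start with the single cell $X$. Taking $Y=A_{i+1}$ shows how each cell splits, and so gives $\Pi_{i+1}$.

For (b), note that the recovery is a fixed linear map with integer coefficients. Applied to $Y=\{x\}$, it expresses the membership of $x$ in each cell through its membership in the sets $A_I$. The coefficients are obtained by running the subtractions on unit vectors.

For (c), take $Y=X\cap J$, and for each cell repeatedly halve an interval $J$ that meets it. ∎

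### §II-B. THE PATTERNS OF BALLS

**Lemma 3.** *No $h$ balls of $G$ are shattered. Hence any $m$ balls have at most $(m+1)^{h-1}$ patterns.*

*Proof:* Suppose that $B(x_1,\rho_1),\dots,B(x_h,\rho_h)$ are shattered. Put $\phi_i(v)=d(v,x_i)-\rho_i$. Let $V_i$ contain the vertices at which $\phi_i$ is finite and smallest, with ties broken by index.

Along a shortest path to $x_i$, the function $\phi_i$ falls by the full length of each arc, and no other $\phi_j$ falls by more. So a shortest path from a vertex of $V_i$ to $x_i$ stays in $V_i$. Some vertex lies in the $i$th ball only. Thus $V_i$ is nonempty, contains $x_i$, and is connected in the underlying graph.

Now let $p$ lie in balls $i$ and $j$ only, and say $p\in V_i$. Along a shortest path from $p$ to $x_j$ we have $\phi_j<\phi_l$ for all $l\ne i,j$. This path stays in $V_i\cup V_j$, so $V_i$ and $V_j$ are adjacent. The sets $V_i$ therefore form a $K_h$ minor, a contradiction.

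By Lemma 1, there are at most as many patterns as shattered sets. ∎

**Theorem 1.** *Let $G$ be a $K_h$-minor-free digraph with positive real lengths. A structure of size $O(n^{2h+1})$, built in polynomial time, answers $k$-centers queries exactly in time $|Q|^{O(k)}\log^2n$. The query may also specify a number of clients to be discarded as outliers.*

*Proof:* There are at most $n^2$ distinct nonempty balls. For every choice of at most $h$ balls and one dyadic interval of vertex numbers, store the number of facilities in their intersection. Also store the finite distances in sorted order, both globally and for each target vertex.

To test a radius $r$, apply Lemma 2 with $X=P$ and $s=h-1$ to the balls $B(q,r)$, $q\in Q$. This gives at most $(|Q|+1)^{h-1}$ patterns and a facility for each. The radius is feasible exactly when at most $k$ patterns cover the required number of clients, which we check by enumeration. Binary search finds the least feasible distance in $O(\log n)$ tests. If none is feasible, the optimum is infinite. ∎

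## III. Approximate Version

We now replace the table in Theorem 1 by one of almost-linear size.

### §III-A. SEPARATING BY SHORT DIRECTED PATHS

We use two published results about undirected graphs.

The first is the graph minor structure theorem [21], in its polynomial-time form [22]. A $K_h$-minor-free graph has a tree decomposition in which every torso $\Gamma$ has the following form. (A *torso* is the graph induced by a bag, with its intersections with neighboring bags made into cliques.) After $O(1)$ *apex* vertices are deleted, $\Gamma$ is the union of a graph $\Gamma_0$, embedded in a surface of genus $O(1)$, and $O(1)$ disjoint *vortices*. A vortex meets $\Gamma_0$ exactly in the vertices $x_1,x_2,\dots$ that lie in order on the boundary of an empty disc. It has a path decomposition with bags $F_1,F_2,\dots$ of size $O(1)$, where $x_j\in F_j$.

The second is the tree–cotree construction [23; 24]. Given a connected graph embedded with Euler genus $g$ and a rooted spanning tree, it produces a tree decomposition in which each bag is a union of at most $2g+3$ paths to the root. It is usually applied to a breadth-first tree, but the construction works for any spanning tree.

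**Lemma 4.** *Let $H$ be an undirected $K_h$-minor-free graph with $u$ marked vertices. There is a set $Z$ of $O(1)$ vertices with the following property. Every tree $T$ in $H-Z$ contains $O(1)$ paths whose deletion leaves at most $u/2$ marked vertices in each component of $H[V(T)]$. Both $Z$ and the paths can be found in polynomial time.*

*Proof:* Choose a bag $X$ of the structure theorem such that every component of $H-X$ has at most $u/2$ marked vertices. Let $\Gamma$ be its torso and $Z$ its apex set. The neighbors of any component of $H-X$ form a clique in $\Gamma$.

If $T$ misses $X$, nothing need be deleted. Otherwise root $T$ in $Y=X\cap V(T)$. Define the *parent* of a nonroot vertex of $Y$ to be its nearest proper ancestor in $Y$. A vertex and its parent are adjacent in $\Gamma$.

Take the subgraph of $\Gamma_0$ induced by its vertices in $Y$ and by all disc boundary vertices. Join consecutive boundary vertices of each disc. Add a vertex $o$ adjacent to all boundary vertices, and to the root of $T$ if it is present. The resulting graph has genus $O(1)$.

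Make the neighbors of $o$ its children, and let every other vertex keep its parent. Such a vertex lies in no vortex, so its parent edge belongs to $\Gamma_0$. This defines a spanning tree. Each path to $o$ contains at most one boundary vertex, and its vertices in $Y$ lie on one path of $T$.

Apply the tree–cotree construction. In every bag, replace each boundary vertex $x_j$ by $F_j$, and then keep only the vertices of $Y$. A vortex vertex belongs to $F_j$ for an interval of indices $j$, and the corresponding $x_j$ form a path. The result is therefore a tree decomposition of $\Gamma[Y]$. Each bag is covered by $O(1)$ paths of $T$, counting single vertices as paths.

Assign each marked vertex of $Y$ to a bag containing it. For each component $K$ of $H[V(T)]-Y$, assign its marked vertices to a bag containing the neighbors of $K$ in $Y$, which form a clique. Choose a centroid bag for these weights, and delete paths covering it. Every remaining component either lies within a single $K$ or has all its marked vertices assigned to one branch at the centroid. In both cases it has at most $u/2$ marked vertices. ∎

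Call a directed path *short* if its length is at most a parameter $\alpha$. A *hierarchy* is a rooted tree of vertex sets, called *regions*, with root $V$. Every region has a *separator*, which is a collection of short paths inside it. Its children are disjoint subsets of it that avoid the separator.

Let $H_1\supseteq\dots\supseteq H_J$ be the regions containing a vertex $q$. We call $q$ *padded* if it lies on the separator of $H_J$ and the following holds for every $j\le J$:

> (P) Every short path that ends at $q$ and avoids the separators of $H_1,\dots,H_{j-1}$ lies in $H_j$.

Put $L=2(\lfloor\log_2n\rfloor+1)$.

**Lemma 5.** *For every $\alpha>0$, one can construct in polynomial time $O(\log n)$ hierarchies such that every vertex is padded in at least one. Each has at most $L$ levels, and each separator has $O(\log^2n)$ paths.*

*Proof:* It suffices to pad at least half of a given set of marked vertices, and then repeat on the rest. We work in rounds, each of which creates two levels. Throughout, marked vertices satisfy (P). Regions without marked vertices are discarded.

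Consider a region $H$ at the start of a round. Apply Lemma 4 to the underlying graph of $G[H]$. Let the vertices of $Z$ be the separator of $H$, and put $R=H\setminus Z$.

While $R$ contains a marked vertex $v$, set $X_0=\{v\}$. Let $X_{i+1}$ consist of the vertices that reach $X_i$, or are reached from $X_i$, by a short path in $G[R]$. With $w$ counting marked vertices, take the first $i\ge1$ such that
$$w(X_{i+1})\le(1+1/L)\,w(X_{i-1}).$$
Then $i=O(\log^2n)$. Unmark the vertices of $X_{i+1}\setminus X_{i-1}$, make $X_i$ a child of $H$, and remove it from $R$.

This preserves the following invariant: every short path in $G[H\setminus Z]$ that ends at a marked vertex of $R$ lies in $R$. Indeed, a marked vertex left in $R$ is outside $X_{i+1}$, so such a path misses $X_i$. A marked vertex in the new child lies in $X_{i-1}$, so such a path to it stays in $X_i$. Hence (P) holds for the child.

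We build a spanning tree of $X_i$ in stages. To pass from $X_j$ to $X_{j+1}$, first add a shortest-path forest directed away from $X_j$. Then give each remaining vertex its parent in a shortest-path forest directed toward $X_j$. Each vertex of $X_{j+1}$ is joined to $X_j$ in the tree by at most two short paths. So every path of the tree is a union of at most $4i$ short paths.

Let the paths supplied by Lemma 4 form the separator of $X_i$. Let the components that remain be its children. A path in $X_i$ that avoids the separator stays in one component, so (P) is preserved.

Each new region has at most half as many marked vertices as $H$ had. The process therefore ends within $L/2$ rounds, with every surviving marked vertex on a separator. The sets $X_{i-1}$ used in a round are disjoint, so a round unmarks at most a $1/L$ fraction of the marked vertices. At least half survive, and these are padded. ∎

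### §III-B. ROUNDED BALLS

Fix a radius $r>0$. Apply Lemma 5 with $\alpha=2r$, and put $\delta=\epsilon r/L$. By greedily dropping arcs, split the vertices of each separator path into $O(L/\epsilon)$ subpaths of length at most $\delta$. We call these *segments*.

Let $x_1\to x_2\to\cdots$ be a segment, and let $\ell(x_i)$ be its length from $x_i$ to its end. For each integer $a$ with $1\le a\le\lceil\alpha/\delta\rceil+1$, consider the balls
$$B(x_i,\;a\delta-\ell(x_i)),\qquad i=1,2,\dots$$
By the triangle inequality they increase with $i$. We call this sequence a *chain* of the region to which the segment belongs. These are balls of the whole graph $G$, and they may extend outside that region.

For a vertex $q$, fix a hierarchy in which it is padded, with regions $H_1\supseteq\dots\supseteq H_J$. Give level $j$ the budget
$$r_j=r+(L+1-j)\delta .$$
Larger regions thus receive larger budgets. A ball $B(x,\rho)$ in a chain of $H_j$ is *admissible* if $\rho+d(x,q)\le r_j$. Take the last admissible ball from each chain of $H_j$ that has one, and let $U_j$ be the union of these balls. The *rounded ball* is
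$$A(q,r)=U_1\cup\dots\cup U_J .$$
It is a union of at most $D=\Lambda^{O(1)}$ balls.

**Lemma 6.** *We have $B(q,r)\subseteq A(q,r)\subseteq B(q,(1+\epsilon)r)$. Moreover, for every $j$,*
$$U_j\setminus(U_1\cup\dots\cup U_{j-1})\subseteq H_j. \tag{III.1}$$

*Proof:* We first claim that $p\in U_j$ whenever a path from $p$ to $q$ of length at most $r_j-\delta$ meets the separator of $H_j$. Let $x$ be a vertex where it does. Choose the least $a\ge1$ for which $\rho=a\delta-\ell(x)$ is at least $d(p,x)$. This $a$ is in the allowed range, and $\rho\le d(p,x)+\delta$. So $B(x,\rho)$ contains $p$ and is admissible. The last admissible ball of its chain also contains $p$, which proves the claim.

The vertex $q$ lies on the separator of $H_J$, and $r\le r_J-\delta$. The claim therefore gives $B(q,r)\subseteq U_J$. Admissibility gives $U_j\subseteq B(q,r_j)$, and $r_j\le(1+\epsilon)r$.

Finally, suppose that $p\in U_j\setminus H_j$. A shortest path from $p$ to $q$ has length at most $r_j\le\alpha$ and does not lie in $H_j$. By (P), it meets the separator of some $H_i$ with $i<j$. Since $r_j\le r_i-\delta$, the claim gives $p\in U_i$. ∎

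By (III.1), a facility needs to know its position only in the chains of regions that contain it.

Let $\mathcal R$ consist of $1/2$ and $O(\Lambda)$ positive integers, chosen so that $[x,(1+\epsilon)x]$ meets $\mathcal R$ for every integer $x\in[1,nW]$. We carry out the construction for every $r\in\mathcal R$, and store the list of balls defining each $A(q,r)$.

**Lemma 7.** *Any $m$ rounded balls, of any radii, have at most $(mD+1)^{h-1}$ patterns. They shatter no set of size greater than $s_0=O(\log\Lambda)$.*

*Proof:* The pattern of a vertex is determined by its pattern on at most $mD$ true balls, so Lemma 3 gives the first statement. If $s$ rounded balls are shattered, applying that statement to them alone gives $2^s\le(sD+1)^{h-1}$. Hence $s=O(\log\Lambda)$. ∎

The bound $s_0$ does not depend on $m$. It holds even though the hierarchies for different radii are unrelated.

### §III-C. COUNTING

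A *basic set* is the intersection of $P$ with one of the following:

- a region $H$;
- a set $H\cap B$, where $B$ belongs to a chain of $H$;
- a dyadic interval of vertex numbers.

Put $s_1=h(s_0+1)+1$.

**Lemma 8.** *A structure of size $n\lambda$ counts the intersection of any $s_1$ or fewer basic sets in time $\lambda$. It supports inserting a vertex into $P$, or deleting one, in time $\lambda$.*

*Proof:* For $p\in H$ and a chain of $H$, let the *coordinate* of $p$ be the index of the first ball containing $p$, if there is one. Give each vertex $p$ the following keys:

- every region containing $p$;
- for every chain of such a region, each pair consisting of that chain and a dyadic interval containing the coordinate of $p$;
- every dyadic interval containing the number of $p$.

A vertex lies in at most $L$ regions of each hierarchy, so it has $\Lambda^{O(1)}$ keys in all. For every set of at most $s_1$ keys that some facility owns, store the number of facilities owning it in a balanced search tree. A facility contributes to $\Lambda^{O(s_1)}=\lambda$ counters. This bounds the space and the update time.

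For $p\in H$, membership in a chain ball says that the coordinate of $p$ lies in a prefix. So every basic set is a disjoint union of $O(\log n)$ sets, each consisting of the facilities that own one key. Expanding the intersection leaves $O(\log n)^{s_1}$ counters to add. ∎

**Lemma 9.** *The number of facilities lying in $s_0+1$ or fewer given rounded balls, and in a given dyadic interval, can be computed exactly in time $\lambda$.*

*Proof:* Consider one rounded ball $A(q,r)$. Its intersection with $P$ is the disjoint union of the sets
$$E_j=(P\cap U_j)\setminus(U_1\cup\dots\cup U_{j-1}).$$
Fix $j$ with $P\cap H_j\neq\emptyset$. Take $X=P\cap H_j$ as ground set, together with the at most $D$ true balls that define $U_1,\dots,U_j$. By (III.1), $E_j$ lies in $X$, so it is a union of cells of this system.

Each of these balls belongs to a chain of a region containing $H_j$. The intersection of $X$ with $b$ of them is therefore an intersection of $b+1$ basic sets. Lemma 8 counts it when $b\le h$.

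By Lemma 3, we may apply Lemma 2(a) and (b) with $s=h-1$. Summing over $j$, we obtain in time $\lambda$ an identity of functions on $P$:
$$\mathbf 1_{A(q,r)}\equiv\sum_{t=1}^{\Lambda^{O(1)}}c_t\,\mathbf 1_{Y_t}\pmod{n+1}. \tag{III.2}$$
Here every $Y_t$ is an intersection of at most $h$ basic sets.

Multiply the identities (III.2) for the given rounded balls, and multiply by the indicator of the interval. The product has $\Lambda^{O(s_0)}=\lambda$ terms. Each is a multiple of the indicator of an intersection of at most $s_1$ basic sets. Summing over $P$ with Lemma 8 gives the required count modulo $n+1$. The count lies in $[0,n]$, so this determines it. ∎

### §III-D. PUTTING IT ALL TOGETHER

**Theorem 2.** *Let $G$ be a $K_h$-minor-free digraph with integer lengths in $[1,W]$. Let $P\subseteq V$ and $0<\epsilon\le1/2$. There is a deterministic structure of size $n\lambda$, built in time $n^{O(1)}\lambda$, with the following property.*

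*Given $Q\subseteq V$, it finds in time $|Q|^{3h-3}\lambda$ an implicit partition of $P$ into at most $|Q|^{h-1}\Lambda^{O(1)}$ classes. For each class it reports the size, one member, and a vector $(\tilde d_q)_{q\in Q}$ such that*
$$d(p,q)\le\tilde d_q\le(1+\epsilon)\,d(p,q)$$
*for every $p$ in the class and every $q\in Q$. Inserting or deleting a facility takes time $\lambda$.*

*Proof:* The classes are the cells, on $P$, of the $m=O(|Q|\Lambda)$ sets $A(q,r)$ with $q\in Q$ and $r\in\mathcal R$. Lemma 7 bounds their number $N$ as stated.

Apply Lemma 2(a) and (c) with $s=s_0$, taking the counts from Lemma 9. There are $O(m+N\log n)$ runs, each costing $N\lambda+\tilde O(N^2+m^2N)$. As $h\ge3$, the total is $|Q|^{3h-3}\lambda$.

The estimates are read from the patterns. Fix a class and a client $q$.

- If the class lies in $A(q,1/2)=\{q\}$, put $\tilde d_q=0$.
- If it lies in no $A(q,r)$, its members cannot reach $q$. Put $\tilde d_q=\infty$.
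- Otherwise put $\tilde d_q=(1+\epsilon)r$, where $r$ is least such that the class lies in $A(q,r)$.

Lemma 6 and the choice of $\mathcal R$ give $d(p,q)\le\tilde d_q\le(1+\epsilon)^2d(p,q)$. Running the construction with $\epsilon/3$ gives the stated accuracy.

The hierarchies, keys and rounded balls do not depend on $P$. An update therefore changes only the counters of Lemma 8. ∎

*Remark.* For planar $G$, the preprocessing is almost linear as well. In Lemma 4, take $Z=\emptyset$ and the three root paths of a centroid bag of the tree–cotree construction, which are found in linear time. In Lemma 5, also require the total degree of $X_{i+1}$ to be at most twice that of $X_i$. This fails for only $O(\log n)$ indices, and it lets us charge the shortest-path searches to $X_i$. Coordinates are found by binary search. So are last admissible balls, because $d(x_i,q)-\ell(x_i)$ is nondecreasing in $i$. The total is $n\lambda$ time plus $n\Lambda^{O(1)}$ exact distance queries. The exact oracle of Mozes and Prigan [25] for planar digraphs is built in time $n^{1+o(1)}$ and answers in time $n^{o(1)}$. With it, the preprocessing takes time $n^{1+o(1)}$ for fixed $\epsilon$ and polynomial $W$.

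## IV. General Functions $g_Q$

The structure of Theorem 2 depends on neither $k$ nor the objective. Suppose that $g_Q(C)=f\big((d(C,q))_{q\in Q}\big)$, where $f$ is nondecreasing in each coordinate and can be evaluated in polynomial time. Suppose also that, for some $z$, we have $f(cx)\le c^zf(x)$ for all $c\ge1$.

This covers $k$-centers and $k$-medians with $z=1$, and $k$-means with $z=2$. It also covers their weighted versions, and the versions that discard a prescribed number of outliers. Outliers were proposed as future work in [1].

**Corollary 1.** *Under the assumptions of Theorem 2, Algorithm 1 returns a $(1+\epsilon)^z$-approximation for any such $g_Q$ in time $|Q|^{3h-3}\lambda+(|Q|\Lambda)^{O(k)}$.*

*Proof:* Among all sets of at most $k$ reported members, choose the set $C$ whose cost $\tilde g(C)$ under the estimates is least. Let $\hat C$ be optimal, and let $C'$ replace each of its facilities by the reported member of its class. Then
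$$g_Q(C)\le\tilde g(C)\le\tilde g(C')\le(1+\epsilon)^z g_Q(\hat C).\qquad∎$$

If a small fraction of the clients may be left unserved, the dependence on $|Q|$ disappears.

**Corollary 2.** *Under the same assumptions, let $g_Q$ be the $k$-medians or $k$-means objective, and let $0<\gamma<1$. Given random access to $Q$, one can find in time $(k\Lambda/\gamma)^{O(k)}\lambda$ a set $C$ of at most $k$ facilities with the following guarantee. With probability at least $1-1/n$, the cost of $C$ without its $\lceil\gamma|Q|\rceil$ farthest clients is at most $(1+\epsilon)^z$ times the optimal cost on all of $Q$.*

*Proof:* Draw a uniform sample $S$ of $O(k\gamma^{-2}\log n)$ clients, with replacement. Let $u_Q(C,t)$ and $u_S(C,t)$ be the $t$-quantiles of $d(C,\cdot)$ on $Q$ and on $S$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over the at most $(n+1)^k$ sets $C$. With the stated probability, for every $C$ and all $0<t\le1-\gamma$,
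$$u_Q(C,t)\le u_S(C,t+\gamma/2)\le u_Q(C,t+\gamma).$$
Apply Corollary 1 to $S$ with the objective $\int_0^{1-\gamma}u_S(C,t+\gamma/2)^z\,dt$. Its output satisfies
$$\int_0^{1-\gamma}u_Q(C,t)^z\,dt\le(1+\epsilon)^z\int_\gamma^1u_Q(\hat C,t)^z\,dt.$$
Multiplying by $|Q|$ gives the claim. ∎

## V. Lower Bounds

### §V-A. EXACT MEANS AND MEDIANS

In Euclidean space, one nearest neighbor query finds the exact constrained 1-mean [1]. On planar networks the problem is much harder.

The Orthogonal Vectors Hypothesis concerns two lists of $N$ vectors in $\{0,1\}^m$. It states that for no $\gamma>0$ can one decide in time $N^{2-\gamma}m^{O(1)}$ whether the lists contain an orthogonal pair. It follows from the Strong Exponential Time Hypothesis [26]. The grid below adapts a construction of Abboud and Dahlgaard [27].

**Theorem 3.** *Assume the Orthogonal Vectors Hypothesis, and let $\gamma>0$. With polynomial preprocessing time, neither of the following can be done in query time $n^{1-\gamma}|Q|^{O(1)}$:*

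*(a) answering 1-median queries exactly, or 1-mean queries exactly, on planar acyclic digraphs with polynomially bounded lengths;*

*(b) answering 1-center, 1-median or 1-mean queries within any finite ratio on general digraphs.*

*Proof:* We encode vectors $u_1,\dots,u_N$ in a graph of size $O(Nm)$. One query with $O(m)$ clients will return a vector orthogonal to a given vector $v$, if there is one.

For (b), join facility $p_j$ to client $q_c$ when $u_j[c]=0$, and let $Q$ be the support of $v$. The cost of $p_j$ is finite exactly when $\langle u_j,v\rangle=0$.

For (a), take vertices $(j,i)$ with $1\le j\le N+1$ and $0\le i\le4m$. Put $e_{j,4c}=u_j[c]$, and let all other $e_{j,i}$ be zero. The arcs are:

- $(j,i)\to(j+1,i)$, of length $1$;
- $(j,i-1)\to(j,i)$, of length $2j$;
- $(j,i-1)\to(j+1,i)$, of length $2j+e_{j,i}$.

Let $q_i=(N+1,i)$ for $i\ge1$, and consider a path from $(j,0)$ to $q_i$. Set aside one unit of length for each row descended. An arc that advances a column from row $j$ then costs $2j$, except that one diagonal may save a unit. An arc that advances a column from a later row costs at least $2j+1$. So it is optimal to follow row $j$, take the diagonal into column $i$, and descend. The distance is $N-j+2ji+e_{j,i}$.

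Put $M=17m^3N^2$. For $j\le N$, attach facility $p_j$ to $(j,0)$ by an arc of length $M-N-4mj$. Then $d(p_j,q_i)=M+x_{j,i}$, where
$$x_{j,i}=(2i-4m-1)j+e_{j,i},\qquad |x_{j,i}|\le4mN.$$
For each $c$, put $q_{4c-3}$ and $q_{4c}$ in $Q$ if $v[c]=1$. Otherwise put in $q_{4c-2}$ and $q_{4c-1}$. The $2m$ chosen indices sum to $m(4m+1)$, so $\sum_{q_i\in Q}x_{j,i}=\langle u_j,v\rangle$.

The 1-median cost of $p_j$ is therefore $2mM+\langle u_j,v\rangle$. Its 1-mean cost is
$$2mM^2+2M\langle u_j,v\rangle+\sum_{q_i\in Q}x_{j,i}^2,$$
and the last sum is at most $32m^3N^2<2M$. In both cases an optimal facility minimizes the inner product.

Finally, suppose that preprocessing takes time $n^b$, where $b\ge1$, and assume without loss of generality that $\gamma\le1$. Split the first list into groups of $N^{1/(2b)}$ vectors. Preprocess each group, and query it with every vector of the second list. The total time is $(N^{3/2}+N^{2-\gamma/(2b)})\,m^{O(1)}$, contrary to the hypothesis. ∎

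### §V-B. THE NUMBER OF CANDIDATES

The output of Theorem 2 cannot have size nearly linear in $|Q|$. This is so even if a representative only has to be nearly as good as the facilities it represents.

**Proposition 1.** *For all integers $\beta\ge1$ and $t\ge2$, there is a planar digraph with at most $3t^2$ clients and $t^3$ facilities such that no two distinct facilities $p,p'$ satisfy $d(p',q)\le\beta\,d(p,q)$ for all clients $q$.*

*Proof:* Take a $t^2\times t^2$ grid directed rightward and downward, and divide it into $t\times t$ blocks. Arcs within a block have length 1, and the others have length $\beta t$. The clients are the last row, the last column, and the lower right corner of each block. The facilities are the antidiagonals of the blocks.

A facility $p$ is at distance $t-1$ from its block's corner. Facilities of other blocks are at distance at least $\beta t$ from that corner. Any other facility of the same block is below $p$ or to its right, so it cannot reach the end of $p$'s row or the end of $p$'s column. ∎

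## VI. Conclusions and Future Work

On directed networks with a fixed excluded minor and polynomially bounded positive integer lengths, clustering queries with fixed $k$ and $\epsilon$ can be answered within $1+\epsilon$ in almost-linear space. The query time is almost independent of the size of the network. With polynomial space, $k$-centers queries can be answered exactly.

The results are theoretical, and we have not implemented them. The polynomial in $|Q|$ is large: its degree in Theorem 2 is 12 for planar graphs. Proposition 1 excludes only exponents below $3/2$, and only for methods that represent every facility. We do not know whether a 1-center or 1-mean query on a planar digraph can be answered within $1+\epsilon$ in time $|Q|\,n^{o(1)}$ and almost-linear space, without discarding clients. We also do not know whether $\lambda$ can be made polylogarithmic.
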